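# Faithful Generation of Thinned Latent Space Networks via Sufficient Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthetic network should have the law of a real one without being a copy of it. We determine, up to logarithmic factors, when both are possible from one observation of the logistic inner-product latent space model. The network has $n$ nodes and degrees of order $\Delta$, and its embeddings are bounded, nondegenerate and of fixed dimension. The target is the true network law, on the same unknown embeddings, with each edge deleted independently with probability $\epsilon$.

If $(\log n)^5/\sqrt\Delta\le\epsilon\le1/2$, a polynomial-time algorithm meets this target to within $o(1)$ in total variation. Given the embeddings, each output retains only $O(\Delta^{-1/2})$ nats per edge about the observation. The outputs are asymptotically exchangeable with the thinned observation, so they calibrate goodness-of-fit tests based on any statistic. Conversely, suppose $\epsilon=o(\Delta^{-1/2})$ and $\log n\ll\Delta\ll n$. Then every generator that meets the target uniformly over the model must, for some embeddings, copy all but a vanishing fraction of its edges.

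## 1. Introduction

Synthetic networks serve as null models, as inputs to simulations, and as substitutes for data that cannot be shared. Often only one real network is available, and two demands compete. Any analysis should behave on the synthetic network as it would on a real one. The synthetic edges should also be new. Returning the input meets the first demand, and drawing an unrelated random graph meets the second.

Latent space models (Hoff et al., 2002; Ma et al., 2020) suggest a way to meet both: embed the nodes, discard the edges, and decode. Levin and Levina (2019) use this scheme for the bootstrap. Jiang et al. (2026) develop it into a general generator, SyNGLER, whose aim is to reproduce the network law. Their analysis concerns fixed motif densities and the Kullback–Leibler divergence divided by $n^2$. For sparse networks that quantity vanishes even for an Erdős–Rényi generator, so it leaves open whether embeddings can reproduce the law itself. Normal approximations for fitted embeddings (Li et al., 2023; Tian et al., 2026) do not settle this, because they say nothing about the information left in the edges. On the negative side, Chanpuriya et al. (2021) show that edge-independent generators need high edge overlap to produce many triangles, and Jamadandi and Keriven (2026) report memorization in single-graph diffusion models.

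The classical way to meet both demands is to resample given a sufficient statistic. This works for degree-based models and for blockmodels with known blocks (Karwa et al., 2024). It fails for the latent space model, a curved exponential family whose minimal sufficient statistic is the entire graph. Approximate co-sufficient sampling (Barber and Janson, 2022) does not cover rank constraints. Bhaduri et al. (2025) allow them by conditioning on posterior draws. Their validity bound involves a posterior sensitivity term, which to our knowledge has not been controlled for sparse networks.

We show that the obstruction disappears once a vanishing fraction $\epsilon$ of the edges is given up, and that $\Delta^{-1/2}$ is the critical fraction. For bounded nondegenerate embeddings of fixed dimension $d$, and $(\log n)^5/\sqrt\Delta\le\epsilon\le1/2$, we prove three results.

1. The held-out node pairs yield embeddings whose errors are independent Gaussians, jointly over all nodes and in total variation (Theorem 3.1).
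2. With these embeddings as side information, $3d$ numbers per node are sufficient for the remaining network (Theorem 3.2).
3. A polynomial-time sampler then produces synthetic networks that are asymptotically exchangeable with the remaining network and carry vanishing information per edge (Theorem 3.3).

When $\epsilon=o(\Delta^{-1/2})$ and $\log n\ll\Delta\ll n$, any generator that is faithful for all fixed embeddings must, in the worst case, copy nearly all its edges (Theorem 3.4). This holds whatever its form or running time.

We borrow several tools. Holding out node pairs follows Li et al. (2020). Linearizing a quadratic form by a Gaussian field is the Hubbard–Stratonovich transform, used with a spectral shift as in Bauerschmidt and Bodineau (2019). The Gaussian embeddings use cloning (Brennan et al., 2018), signed kernels (Lou et al., 2024) and debiasing by imaginary noise (Stefanski, 1989). The sampler uses the parallel scheme of Besag and Clifford (1989). The lower bound is a quantitative form of the missing information principle (Louis, 1982).

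Section 2 describes the generator, Section 3 states the guarantees, and Section 4 discusses their limits. Proofs are in the Appendix.

## 2. Synthetic Network Generation via Sufficient Embeddings

We identify a simple graph with its adjacency matrix and with its edge set. We write $|\cdot|$ for cardinality or Euclidean norm and $\|\cdot\|$ for operator norm. For a matrix with rows $a_i$, put $\|a\|_\infty=\max_i|a_i|$.

> **Algorithm 1.** *Input:* a network $A$, a thinning level $\epsilon$ and a number of copies $M$.
>
> 1. Hold out each node pair with probability $\epsilon$. Let $B$ be the set of edges on the retained pairs.
> 2. From the held-out pairs, compute a pilot embedding $\hat\Phi$ (Section 2.1) and a Gaussian correction $G$ (Section 2.2).
> 3. Combine $B$ and $G$ into a node-level statistic $T$ (Section 2.3).
> 4. Apply one sweep given $T$ to $B$, obtaining $B^\star$. Apply $M$ independent sweeps to $B^\star$, obtaining $\tilde A^1,\dots,\tilde A^M$.

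If a step after the pilot is undefined, for example because a matrix is singular, the algorithm instead draws each output from the pilot's edge probabilities on the retained pairs.

### 2.1 Latent Space Model and Pilot Embedding

Node $i$ has embedding $\phi_i=(z_i,\alpha_i)\in\mathbb R^d$, where $d=r+1$ and $r\ge1$ is fixed. Let $\Phi=(Z,\alpha)$ have rows $\phi_i$, and put $x_i=(z_i,1)$. Edges are independent, with probabilities

$$p_{ij}=\sigma(\pi_{ij}),\qquad \pi_{ij}=z_i^\top z_j+\alpha_i+\alpha_j+\rho_n,\qquad \sigma(u)=\frac{e^u}{1+e^u}.$$

Let $w=e^{\rho_n}\le1$ and $\Delta=nw$. Write $\mathbb P^\epsilon_\Phi$ for the law with edge probabilities $(1-\epsilon)p_{ij}$. Thus $A\sim\mathbb P_\Phi^0$ and $B\sim\mathbb P_\Phi^\epsilon$.

For orthogonal $U$, the map $(z,\alpha)\mapsto(Uz+u,\ \alpha-u^\top Uz-|u|^2/2)$ preserves every $\pi_{ij}$. Embeddings related by such a map are called *equivalent*.

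**Assumption 2.1 (embeddings).** $\Phi$ lies in the class $\mathcal C(R,\lambda)$ defined by $\|\Phi\|_\infty\le R$ and $n^{-1}\sum_i(z_i-\bar z)(z_i-\bar z)^\top\succeq\lambda I$, for fixed $R,\lambda>0$.

**Assumption 2.2 (thinning).** $(\log n)^5/\sqrt\Delta\le\epsilon\le1/2$.

The algorithm knows $r,R,\lambda$ and $\rho_n$. A bounded error in $\rho_n$ can be absorbed into $\alpha$ by enlarging $R$. Constants $c,C,C_1,\dots$ depend only on $(r,R,\lambda)$, and $n$ is sufficiently large. "With high probability" means with probability $1-O(n^{-10})$. The tuning parameters are

$$L=\lceil40\log n\rceil,\quad q=\frac{\epsilon}{2L+4},\quad m=qn,\quad D=q\Delta,\quad \eta=\sqrt{L/D},$$

$$b=\frac{C_1L}{\sqrt D},\quad s=8b\sqrt L,\quad \tau=C_2s,\quad \kappa=\frac1{2\tau^2},\quad \gamma=C_3\sqrt{L/\kappa},$$

with $C_1,C_2,C_3$ large. Assumption 2.2 gives

$$D\ge cL^4\sqrt\Delta\ge c'L^9,\qquad cL\sqrt\Delta\le\kappa\le D.\tag{1}$$

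**Design.** Each held-out pair independently receives a uniform *layer* $t\in\{-1,0,\dots,L\}$ and a uniform orientation. Let $S_i^t$ be the set of out-neighbors of $i$ in layer $t$, and put $m_t=m$. The retained pairs form one more layer $*$, used in both orientations, with $m_*=(1-\epsilon)n$. This *design* is independent of $A$.

**Pilot.** A convex fit on layer $-1$, followed by one logistic regression per node on layer $0$, gives a bounded estimate $\hat\Phi=(\hat Z,\hat\alpha)$ with $\mathbf 1^\top\hat Z=0$. Lemma A.2 gives the details. Define $\hat x_i,\hat\pi_{ij},\hat p_{ij}$ from $\hat\Phi$, and let $\hat X=(\hat Z,\mathbf 1)$. Let $\mathcal F$ be the $\sigma$-field generated by the design and the edges in these two layers.

### 2.2 Gaussian Embeddings

Write $\delta=\Phi'-\hat\Phi$, where $\Phi'$ is equivalent to $\Phi$. For a $d$-dimensional row, or a matrix of such rows, the superscript $z$ selects the first $r$ coordinates. Then

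$$\pi_{ij}-\hat\pi_{ij}=u_{ij}(\delta_i,\delta_j),\qquad u_{ij}(a,a')=\hat x_j^\top a+\hat x_i^\top a'+(a^z)^\top a'^z.\tag{2}$$

The residuals $W_{ij}=(A_{ij}-\hat p_{ij})/\{\hat p_{ij}(1-\hat p_{ij})\}$ outside the pilot layers satisfy

$$\mathbb E[W_{ij}\mid\mathcal F]=\hat x_j^\top\delta_i+\hat x_i^\top\delta_j+h_{ij}(\delta_i,\delta_j),\tag{3}$$

where

$$h_{ij}(a,a')=\frac{e^{u_{ij}(a,a')}-1}{1+\hat p_{ij}(e^{u_{ij}(a,a')}-1)}-\hat x_j^\top a-\hat x_i^\top a'.$$

On a ball of small constant radius $c_0$ in $\mathbb C^{2d}$, the function $h_{ij}$ is holomorphic, with $|h_{ij}(v)|\le C|v|^2$ and $|\nabla h_{ij}(v)|\le C|v|$. We set it to zero outside that ball.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{n\times d}$ onto $\{(\mathbf 1u^\top+\hat Z\Omega,\,0):u\in\mathbb R^r,\ \Omega^\top=-\Omega\}$. For each layer define

$$(H^ta)_i=\frac1{m_t}\sum_{j\in S_i^t}\hat x_j(\hat x_j^\top a_i+\hat x_i^\top a_j)+(\Pi a)_i.$$

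We run a Newton iteration in which each iterate is available only through a Gaussian observation. Start with $G^0\sim\mathcal N(0,\tau^2I)$. For $t=1,\dots,L$, do the following.

**(i) Clone.** For each node $i$, form $10L$ clones $G_i^{t-1}+g_k-\bar g+\mathrm i g_k'$. Here the $g_k,g_k'$ are independent $\mathcal N(0,10L\tau^2I_d)$, and $\bar g$ is the mean of the $g_k$.

**(ii) Debias.** Give each $j\in S_i^t$ an independent uniform label in $\{1,\dots,L\}$. For each $l\le L$, draw $J$ uniformly from $S_i^t$, take unused clones $\xi,\xi'$ of $i$ and $J$, and set $Y_{il}=U_{il}-V_{il}$, where

$$U_{il}=\frac Lm\sum_{j\in S_i^t\text{ with label }l}\hat x_jW_{ij},\qquad V_{il}=\frac{|S_i^t|}m\,\hat x_J\operatorname{Re}h_{iJ}(\xi,\xi').$$

**(iii) Gaussianize and solve.** Apply the kernel of Lemma A.4 to $Y_{i1},\dots,Y_{iL}$, obtaining $\bar Y_i$. Set

$$G^t=(H^t)^{-1}\bar Y+\mathcal N\big(0,\ \tau^2I-s^2(H^t)^{-1}(H^t)^{-\top}\big).$$

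The output is $G=G^L$.

### 2.3 Sufficient Embeddings and Network Reconstruction

By (2), the log-likelihood ratio of $\Phi'$ to $\hat\Phi$ depends on $B$ through

$$\langle B\hat X,\delta\rangle+\tfrac12\langle\delta^z,B\delta^z\rangle.$$

The first term needs only $d$ numbers per node. The second involves every edge, and we cancel it with a Gaussian likelihood. After centering, $B$ has norm about $\sqrt\Delta$, so Gaussian precision of about $\sqrt\Delta$ suffices. The held-out pairs supply precision of about $\epsilon\Delta$.

To center $B$, let

$$(T_1)_i=\frac1{m_*}\sum_{j\in S_i^*}\hat x_jW_{ij}+\mathcal N(0,\Delta^{-1}I_d).$$

Let $\check P$ contain the edge probabilities of $\hat\Phi+(H^*)^{-1}T_1$ on the retained pairs, and zeros elsewhere. A graph $B'$ on the retained pairs is *admissible* if $\|B'-\check P\|\le\kappa/2$. For such a graph, define the symmetric operator

$$K_{B'}a=\kappa a+\big((B'-\check P)a^z,\ 0\big).$$

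Its spectrum lies in $[\kappa/2,3\kappa/2]$, so $K_{B'}-\tau^2K_{B'}^2\succ0$. If $B$ is admissible, set

$$T_2=B\hat X+K_BG+\mathcal N(0,\ K_B-\tau^2K_B^2),\qquad T=(\hat\Phi,T_1,T_2).$$

Let $p(T_1\mid B')$ be the Gaussian density of $T_1$ when the retained graph is $B'$, and let $\varphi_K$ be the $\mathcal N(0,K)$ density. Define a law on admissible graphs by

$$Q_T(B')\ \propto\ \exp\Big(\sum_{i<j}B'_{ij}\hat\pi_{ij}\Big)\,p(T_1\mid B')\,\varphi_{K_{B'}}(T_2-B'\hat X).\tag{4}$$

A *sweep* visits the retained pairs in uniformly random order. It redraws each pair from its conditional law under $Q_T$, with the log-odds clipped to $[\hat\pi_{ij}-\gamma,\hat\pi_{ij}+\gamma]$. Undefined log-odds are replaced by $\hat\pi_{ij}$.

## 3. Theoretical Analysis

Throughout, $\Phi$ is fixed unless stated otherwise. Put

$$\beta_n=\frac{C\log^2n}{\epsilon\sqrt n}.$$

Under Assumption 2.2, $\beta_n\le C\sqrt w/\log^3n\to0$.

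**Theorem 3.1 (Gaussian embeddings).** *Under Assumptions 2.1 and 2.2, there are an event $\mathcal E\in\mathcal F$ of high probability and an $\mathcal F$-measurable $\Phi'$ equivalent to $\Phi$ such that, on $\mathcal E$,*

$$d_{\rm TV}\big(\operatorname{Law}(\hat\Phi+G\mid\mathcal F),\ \mathcal N(\Phi',\tau^2I_{nd})\big)\le\beta_n,\qquad \tau^2\asymp\frac{\log^4n}{\epsilon\Delta}.$$

The approximation covers all $nd$ coordinates at once. We may therefore treat $G$ as exactly Gaussian at a total cost of $\beta_n$.

**Theorem 3.2 (sufficiency).** *Under Assumptions 2.1 and 2.2, condition on $\mathcal F$ within $\mathcal E$, and replace $G$ by an independent $\mathcal N(\delta,\tau^2I)$ variable. Then $\|B-\check P\|\le\kappa/4$ with high probability. Given $T$ and the admissibility of $B$, the law of $B$ is exactly $Q_T$.*

Thus $3d$ numbers per node, together with the design, determine a decoder that reproduces the whole thinned law. We do not claim that $Q_T$ can be sampled efficiently from $T$ alone. Algorithm 1 instead starts its sweeps at $B$, and the next theorem bounds what they retain.

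**Theorem 3.3 (faithful generation without copying).** *Under Assumptions 2.1 and 2.2, with $M\le n$, Algorithm 1 uses an expected polynomial number of real operations, and the following hold.*

*(a) The law of $(B,\tilde A^1,\dots,\tilde A^M)$ is within $2\beta_n$ of an exchangeable law in total variation. In particular,*

$$d_{\rm TV}\big(\operatorname{Law}(\tilde A^k),\mathbb P_\Phi^\epsilon\big)\le4\beta_n.$$

*(b) The mutual information between the input and each output satisfies*

$$I(A;\tilde A^k)\le\frac{Cn\log^5n}{\epsilon}\le Cn\sqrt\Delta.$$

*(c) Each $\tilde A^k$ can be coupled as a subgraph of an Erdős–Rényi graph that has edge probability $\min(Cw,1)$ and is independent of $A$. In particular, $\mathbb E\big[|\tilde A^k\cap A|\ \big|\ A\big]\le Cw|A|$.*

The network has order $n\Delta$ edges, so the information in (b) vanishes per edge. For $\epsilon=1/\log n$ it is polylogarithmic per node. The overlap bound in (c) has the same order as the overlap of two independent real networks.

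**Corollary 3.1.** *Assume the conditions of Theorem 3.3.*

*(a) For every real-valued graph statistic $f$, the $p$-value*

$$\mathsf p=\frac{1+\#\{k:f(\tilde A^k)\ge f(B)\}}{M+1}$$

*satisfies $\mathbb P(\mathsf p\le a)\le a+2\beta_n$ for all $a\in[0,1]$.*

*(b) Suppose instead that the $\phi_i$ are i.i.d. from a law on the ball of radius $R$ with $\operatorname{Cov}(z)\succeq2\lambda I$. Then the marginal laws of $\tilde A^k$ and $B$ are within $4\beta_n+Ce^{-cn}$ in total variation.*

Part (b) is the setting of Jiang et al. (2026) with a nondegenerate covariance. It covers the joint sampling distribution of the degrees, spectrum, motif counts and all other statistics of the thinned network.

The last result shows that thinning cannot be avoided and that the exponent $1/2$ in Assumption 2.2 is optimal.

**Theorem 3.4 (less thinning forces copying).** *Suppose $\mathcal C(R/2,2\lambda)$ is nonempty, $\Delta/\log n\to\infty$ and $0\le\epsilon\le\Delta^{-1/2}$. Let $A\mapsto\tilde A$ be any randomized map such that*

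$$d_{\rm TV}\big(\operatorname{Law}(\tilde A),\mathbb P_\Phi^\epsilon\big)\le\beta\quad\text{whenever }A\sim\mathbb P^0_\Phi,\ \Phi\in\mathcal C(R,\lambda).$$

*For every $t\ge1$ there is a $\Phi\in\mathcal C(R,\lambda)$ under which, with probability at least $1-\beta-Ct^{-2}-o(1)$,*

$$|\tilde A\setminus A|\le C\big(\epsilon\sqrt\Delta+t\sqrt w\big)\,|\tilde A|.$$

If $w\to0$ and $\epsilon\sqrt\Delta\to0$, take $t=w^{-1/4}$. With probability at least $1-\beta-o(1)$, all but $o(1)$ of the synthetic edges are then observed edges. The case $\epsilon=0$ is included.

## 4. Conclusion

For sparse logistic latent space networks with bounded nondegenerate embeddings, faithful generation on the same nodes has a transition at $\epsilon\approx\Delta^{-1/2}$. Below it, a faithful generator must in the worst case copy almost every edge it outputs. Above it by a factor $\log^5n$, node embeddings are sufficient and all retained pairs can be redrawn in polynomial time.

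The positive results need degrees of order at least $\log^{10}n$. We have not optimized this exponent or the running time, and we report no experiments. Theorem 3.4 concerns fidelity for every fixed $\Phi$. Whether thinning is necessary when only the marginal law under i.i.d. embeddings must be matched remains open.

## Impact Statement

The synthetic networks preserve each node's embedding by design. The information bound is an average-case statement about edges under the model and does not imply differential privacy.

## Appendix A. Proofs in Section 3

Sections A.1–A.4 prove the theorems, and Section A.5 contains the supporting lemmas. Besides scalar Bernstein and Chernoff bounds, we use three published facts.

* **Tropp (2012).** Let $X_k$ be independent centered matrices with dimensions at most $n$ and $\|X_k\|\le a$. If $\sum\mathbb EX_kX_k^\top$ and $\sum\mathbb EX_k^\top X_k$ have norm at most $v$, then $\|\sum X_k\|\le C(\sqrt{v\log n}+a\log n)$ with probability at least $1-n^{-20}$.
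* **Tu et al. (2016, Lemma 5.4).** For $Z,Z'\in\mathbb R^{n\times r}$ with $\sigma_r(Z)>0$, some orthogonal $U$ satisfies $\|Z'-ZU\|_F^2\le\|Z'Z'^\top-ZZ^\top\|_F^2/\{2(\sqrt2-1)\sigma_r(Z)^2\}$.
* **Lei and Rinaldo (2015, Theorem 5.2).** If $A$ has independent edges with probabilities at most $v/n$, where $v\ge\log n$, then $\|A-\mathbb EA\|\le C\sqrt v$ with probability at least $1-1/n$.

### A.1 Proof of Theorem 3.1

Let $\mathcal E$ be the event on which Lemmas A.1 and A.2 hold, and take $\Phi'$ from Lemma A.2. Condition on $\mathcal F$ within $\mathcal E$. Choose $C_2$ larger than the bound in Lemma A.3, so that step (iii) is well defined.

**The means.** Put $h^t(a)_i=m^{-1}\sum_{j\in S_i^t}\hat x_jh_{ij}(a_i,a_j)$. Define

$$\delta^0=0,\qquad \delta^t=\delta+(H^t)^{-1}\{h^t(\delta)-h^t(\delta^{t-1})\}.$$

On the set $\|a\|_\infty\le2\|\delta\|_\infty$, the map $h^t$ is $C\eta$-Lipschitz in $\|\cdot\|_\infty$. Since $\eta\to0$, Lemma A.3 and induction give

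$$\|\delta^t-\delta\|_\infty\le e^{-t}\|\delta\|_\infty.\tag{5}$$

We claim that if $G^{t-1}\sim\mathcal N(\delta^{t-1},\tau^2I)$ independently of layer $t$, then $G^t$ is within $C\sqrt n/m$ of $\mathcal N(\delta^t,\tau^2I)$ in total variation.

**The clones.** A covariance computation shows that all clones are independent. Each clone of $i$ equals $\delta_i^{t-1}$ plus complex Gaussian noise whose real and imaginary parts are independent $\mathcal N(0,10L\tau^2I_d)$.

A node uses $L$ of its own clones. By (D1), the number requested by other nodes is a sum of independent indicators with mean at most $4L$. It exceeds $9L$ with probability at most $e^{-L}$. At a cost of $ne^{-L}$ we may therefore assume an unlimited supply of independent clones. The $V_{il}$ are then independent of each other and of all the $U_{il}$. Different rows are independent, because they use disjoint node pairs.

The noise $\omega\in\mathbb C^{2d}$ in a pair of clones has the same law as $e^{\mathrm i\vartheta}\omega$ for every real $\vartheta$. Also $\mathbb P(|\omega|>c_0/2)\le e^{-L}$, because $L\tau^2\le CL^{-5}$ by (1). The mean value property on $\{|\omega|\le c_0/2\}$ gives

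$$\mathbb EV_{il}=h^t(\delta^{t-1})_i+O(e^{-L}).$$

By (3) and $\Pi\delta=0$, we have $\mathbb EU_{il}=(H^t\delta)_i+h^t(\delta)_i$. Hence

$$\mu_i:=\mathbb EY_{il}=(H^t\delta^t)_i+O(e^{-L}).\tag{6}$$

**The moments.** Each $U_{il}$ is a sum of independent terms bounded by $CL/D$. Its total variance is at most $CL/D$, and its mean is $O(\eta)$. Bernstein's inequality and the Gaussian moment bounds give

$$(\mathbb E|U_{il}|^{2L})^{1/2L}\le\frac{CL}{\sqrt D},\qquad (\mathbb E|V_{il}|^{2L})^{1/2L}\le C(\eta^2+L^2\tau^2)=O(L^5/D)=o(b).$$

For large $C_1$, it follows that $(\mathbb E|Y_{il}|^{2L})^{1/2L}\le b/2$.

Let $v_j=\hat x_j\mathbb EW_{ij}$, so that $|v_j|\le C\eta$. For distinct labels $l_1,\dots,l_k$,

$$\mathbb E\,U_{il_1}\otimes\dots\otimes U_{il_k}=m^{-k}\sum_{j_1,\dots,j_k\in S_i^t\text{ distinct}}v_{j_1}\otimes\dots\otimes v_{j_k}.$$

At most $\binom k2(2m)^{k-1}$ tuples contain a repetition. This tensor therefore differs from $(\mathbb EU_{i1})^{\otimes k}$ by at most $k^2(C\eta)^k/m$ in Euclidean norm. Expanding the product of the $U_{il}-V_{il}$ gives

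$$\big|\mathbb E\,Y_{i1}\otimes\dots\otimes Y_{ik}-\mu_i^{\otimes k}\big|\le\frac{k^2}m\big(C\eta+|\mathbb EV_{i1}|\big)^k\le\frac{k^2b^k}m.$$

**Conclusion.** By Lemma A.4 with $\theta=1/m$, each $\bar Y_i$ is within squared Hellinger distance $C/m^2$ of $\mathcal N(\mu_i,s^2I_d)$. Squared Hellinger distance is subadditive over independent rows. With (6), this puts $\bar Y$ within $C\sqrt n/m$ of $\mathcal N(H^t\delta^t,s^2I)$ in total variation. Step (iii) maps the latter law to $\mathcal N(\delta^t,\tau^2I)$, which proves the claim.

The errors of the $L$ rounds add. By (5), the total is at most $CL\sqrt n/m+C\sqrt n\,e^{-L}/\tau\le\beta_n$. ∎

### A.2 Proof of Theorem 3.2

By (3), Bernstein's inequality and (1), with high probability

$$\|T_1-H^*\delta\|_\infty\le C\big(\eta^2+\sqrt{L/\Delta}\big)\le C\sqrt{L/\Delta}.$$

By Lemma A.3, the entries of $\check P-\mathbb EB$ are then $O(w\sqrt{L/\Delta})$, so this matrix has norm at most $C\sqrt{L\Delta}$. Tropp's inequality gives the same bound for $B-\mathbb EB$. The first assertion follows because $\sqrt{L\Delta}=o(\kappa)$.

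Given $T_1$ and an admissible $B$, the variable $T_2$ has law $\mathcal N(B\hat X+K_B\delta,\,K_B)$. Its density is

$$\varphi_{K_B}(T_2-B\hat X)\exp\Big\{\langle T_2-B\hat X,\delta\rangle-\frac\kappa2\|\delta\|_F^2-\frac12\langle\delta^z,(B-\check P)\delta^z\rangle\Big\}.$$

By (2), the probability of $B$ is, up to a factor free of $B$,

$$\exp\Big\{\sum_{i<j}B_{ij}\hat\pi_{ij}+\langle B\hat X,\delta\rangle+\frac12\langle\delta^z,B\delta^z\rangle\Big\}.$$

Multiply these two expressions by $p(T_1\mid B)$. Every term involving both $B$ and $\delta$ cancels. What remains is the right side of (4) times a function of $(T,\delta)$ alone. ∎

### A.3 Proofs of Theorem 3.3 and Corollary 3.1

**Part (a).** Given $\mathcal F$, the variable $G$ is independent of $(B,T_1)$. At a cost of $\beta_n+O(n^{-10})$, we may therefore work in the setting of Theorem 3.2 and condition on $B$ being admissible.

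First ignore clipping. Each single-pair update is self-adjoint on $L^2(Q_T)$, and the reverse of a uniform order is uniform. A sweep is therefore reversible with respect to $Q_T$. Since $B\mid T\sim Q_T$, the graphs $B,\tilde A^1,\dots,\tilde A^M$ are i.i.d. given $(T,B^\star)$. In particular they are exchangeable.

It remains to show that clipping rarely acts. Fix the visiting orders. Before each unclipped update, the current graph and $T$ have the joint law of $(B,T)$. It is thus enough to consider one fixed pair $ij$ at the state $B$.

With high probability $\|B-\check P\|\le\kappa/4$, so flipping $ij$ preserves admissibility. By Theorem 3.2 we may compute the conditional log-odds from the true joint density. They equal $\pi_{ij}$ plus, up to sign, the log-likelihood ratios for $T_1$ and for $T_2$ between the two values of $B_{ij}$.

* For $T_1$, the flip shifts the mean by $O(\Delta^{-1})$, which is $O(\Delta^{-1/2})$ standard deviations.
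* For $T_2$, the flip shifts the mean by $O(1)$ and changes the covariance by an operator of norm one and rank $2r$. Both covariances are at least $\kappa I/2$.

Each log-likelihood ratio is therefore a polynomial in a bounded number of standard Gaussian coordinates. Its linear coefficients are $O(\kappa^{-1/2})$, and its constant and quadratic coefficients are $O(\kappa^{-1})$. With high probability both ratios are at most $C\sqrt{L/\kappa}$ in absolute value. Moreover, $|\pi_{ij}-\hat\pi_{ij}|\le C\eta\le C\sqrt{L/\kappa}$.

For large $C_3$, a union bound over at most $(M+1)n^2$ updates shows that clipping occurs with probability $O(n^{-7})$. A mixture of exchangeable laws over $\mathcal F$ is exchangeable, which proves the first assertion. The second follows because $B\sim\mathbb P^\epsilon_\Phi$.

**Part (b).** Condition on $A$, on everything preceding the sweep that produces $\tilde A^k$, and on the order of that sweep. Every retained pair is drawn with log-odds within $\gamma$ of $\hat\pi_{ij}$. This also holds when the fallback rule is used.

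Compare the output with the product law that has probabilities $p_{ij}$ on the retained pairs. By the chain rule, the Kullback–Leibler divergence is at most $Cn^2w(\gamma+\eta)^2$ on $\mathcal E$. It is always at most $Cn^2$, because $\hat\Phi$ is bounded.

The comparison law depends only on the design $\mathcal D$, which is independent of $A$. By convexity of the divergence,

$$I(A;\tilde A^k)\le I(A;\tilde A^k\mid\mathcal D)\le Cn\Delta\gamma^2+O(n^{-8})\le CnL^5/\epsilon.$$

**Part (c).** Each pair in the last sweep becomes an edge with conditional probability at most $\min(Cw,1)$. Implement the sweep with one independent uniform variable per pair. Thresholding these variables at $\min(Cw,1)$ gives the dominating graph.

**Running time.** The pilot solves convex programs, for which inverse-polynomial accuracy suffices. Lemma A.4 uses rejection sampling with constant acceptance probability. All other steps, including the ratios of (4), are linear algebra in dimension $nd$. ∎

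**Corollary 3.1.** A rank $p$-value is valid under every exchangeable law, which gives (a). For (b), Hoeffding's inequality gives $\mathbb P(\Phi\notin\mathcal C(R,\lambda))\le Ce^{-cn}$. Average Theorem 3.3(a) over $\Phi$. ∎

### A.4 Proof of Theorem 3.4

The proof compares the observed information matrices of $A$ and $\tilde A$. New edges would make the latter too large in some directions.

**A prior.** Fix $\Phi^0\in\mathcal C(R/2,2\lambda)$, with first column $y^0$. Replace that column by $y=y^0+\theta$, where $\theta\sim\mathcal N(0,\Delta^{-1}I_n)$. The resulting $\Phi(\theta)$ lies in $\mathcal C(R,\lambda)$ with probability $1-o(1)$. Let $P$ and $P^0$ be the edge probability matrices of $\Phi(\theta)$ and $\Phi^0$, with zero diagonals.

Under the *actual* law, $A\sim\mathbb P^0_{\Phi(\theta)}$ and $\tilde A$ is generated from $A$. Under the *reference* law, $\tilde A\sim\mathbb P^\epsilon_{\Phi(\theta)}$. The two laws of $(\theta,\tilde A)$ are within $\beta+o(1)$ in total variation.

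For a graph $B$, let

$$\ell_B^\epsilon(\theta)=\sum_{i<j}\Big\{B_{ij}\pi_{ij}-\log(1+e^{\pi_{ij}})+(1-B_{ij})\log(1+\epsilon e^{\pi_{ij}})\Big\}-\frac\Delta2|\theta|^2.$$

Under the actual law, the density of $\theta$ given $(A,\tilde A)$ is proportional to $\exp\ell_A^0$. Under the reference law, its density given $\tilde A$ is proportional to $\exp\ell^\epsilon_{\tilde A}$. Let $g,\tilde g$ be the gradients of $\ell_A^0,\ell^\epsilon_{\tilde A}$, and let $F,\tilde F$ be their negative Hessians.

**Size bounds.** Put $\omega=\exp(C\|\theta\|_\infty^2)$. For fixed $k$, Jensen's inequality gives $\mathbb E\omega^k\le(\sqrt2\,n)^{4kC/\Delta}\to1$. We have $e^{\pi_{ij}}(1+|y_i|+|y_j|)^2\le Cw\omega$. Differentiating and bounding row sums gives

$$g=(A-P)y-\Delta\theta,\qquad \tilde g=(\tilde A-P)y-\Delta\theta+e,\qquad F-\tilde F=\tilde A-A+E,\tag{7}$$

where $|e|\le C\omega\epsilon\Delta\sqrt n$ and $\|E\|\le C\omega\epsilon\Delta$. Likewise,

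$$\|P-P^0\|_F\le Cw\omega\sqrt n\,|\theta|,\qquad \|F\|\le\|A\|+C\omega\Delta,\qquad \|\tilde F\|\le\|\tilde A\|+C\omega\Delta.$$

Let $\mathcal A$ be the event $\|\tilde A-P^0\|\le C_4\sqrt\Delta$. By the Lei–Rinaldo bound and $\epsilon\Delta\le\sqrt\Delta$, it has reference probability $1-o(1)$ for large $C_4$. Define

$$\Lambda=\Big(I-\frac{\tilde A-P^0}{C_4\sqrt\Delta}\Big)\mathbf 1_{\mathcal A}.$$

This matrix depends only on $\tilde A$ and satisfies $0\preceq\Lambda\preceq2I$.

Under the actual law, $|g|/\sqrt{n\Delta}$ and $\|F\|/\Delta$ have bounded moments of every fixed order. This follows from Bernstein's inequality given $\theta$, applied to the coordinates of $(A-P)y$ and to the degrees of $A$. Under either law, the same holds for $\mathbf 1_{\mathcal A}|\tilde g|/\sqrt{n\Delta}$ and $\mathbf 1_{\mathcal A}\|\tilde F\|/\Delta$, by the deterministic bounds above.

**Three identities.** For a density proportional to $e^\ell$ and a vector field $u$, two integrations by parts give

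$$\mathbb E(\operatorname{div}u+u^\top\nabla\ell)^2=\mathbb E\big\{\operatorname{tr}[(\nabla u)^2]-u^\top(\nabla^2\ell)u\big\}.$$

There are no boundary terms in our applications, since the densities have Gaussian tails and the fields and their derivatives grow polynomially.

Apply this conditionally on $(A,\tilde A)$ under the actual law, with $u=\Lambda g$ and with $u=\Lambda\tilde g$. Apply it also conditionally on $\tilde A$ under the reference law, with $u=\Lambda\tilde g$. The size bounds show that

$$g^\top\Lambda g-\operatorname{tr}(\Lambda F),\qquad g^\top\Lambda\tilde g-\operatorname{tr}(\Lambda\tilde F),\qquad \tilde g^\top\Lambda\tilde g-\operatorname{tr}(\Lambda\tilde F)\tag{8}$$

have second moments at most $Cn\Delta^2$. This holds under the actual law for the first two quantities and under the reference law for the third.

The third quantity, the event $\mathcal A$ and the edge count $|\tilde A|$ are functions of $(\theta,\tilde A)$. We transfer their bounds together to the actual law, at a single cost of $\beta+o(1)$. With actual probability at least $1-\beta-Ct^{-2}-o(1)$, all the following hold:

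* $\mathcal A$ occurs and $\omega\le2$;
* $|A|\le Cn\Delta$ and $cn\Delta\le|\tilde A|\le Cn\Delta$;
* each quantity in (8) is at most $t\sqrt n\,\Delta$ in absolute value.

**Conclusion.** On this event,

$$0\le(g-\tilde g)^\top\Lambda(g-\tilde g)\le\operatorname{tr}\{\Lambda(F-\tilde F)\}+4t\sqrt n\,\Delta.$$

Use (7), together with $\operatorname{tr}(\tilde A-A)=0$ and $|\operatorname{tr}(\Lambda E)|\le C\epsilon n\Delta$. This gives

$$\langle\tilde A-P^0,\tilde A-A\rangle\le C\sqrt\Delta\,\big(\epsilon n\Delta+t\sqrt n\,\Delta\big)=Cn\Delta\big(\epsilon\sqrt\Delta+t\sqrt w\big).$$

Finally, $\langle\tilde A,\tilde A-A\rangle=2|\tilde A\setminus A|$ and $|\langle P^0,\tilde A-A\rangle|\le Cwn\Delta$. The asserted inequality therefore holds with the stated probability under the prior. By averaging, it does so for some fixed $\Phi(\theta)\in\mathcal C(R,\lambda)$. ∎

### A.5 Supporting Lemmas and Proofs

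Assumptions 2.1 and 2.2 are in force. Let $\Gamma^t_{ij}=\mathbf 1\{j\in S_i^t\}$.

**Lemma A.1 (design).** *With high probability, the following hold for every layer $t$, including $*$.*

*(D1) All row and column sums of $\Gamma^t$ lie in $[m_t/2,2m_t]$, and all entries of $(\Gamma^t)^2$ are at most $4m_t^2/n$.*

*(D2) Both $\|\Gamma^t/m_t-\mathbf 1\mathbf 1^\top/n\|$ and $\max_i\|m_t^{-1}\sum_{j\in S_i^t}x_jx_j^\top-n^{-1}\sum_jx_jx_j^\top\|$ are at most $C\sqrt{L/m}=o(1)$.*

*Proof.* The quantities in (D1) are sums of independent indicators, and $m^2/n\ge q^2\Delta\ge cL^8$. Chernoff's bound applies. For layer $*$, the entries of $(\Gamma^*)^2$ are at most $n\le4m_*^2/n$. For (D2), apply Tropp's inequality with one summand per node pair. The summands are bounded and the variance parameter is $O(m_t)$. A union bound finishes the proof. ∎

**Lemma A.2 (pilot).** *Layers $-1$ and $0$ yield, in polynomial time, an estimate with $\|\hat\Phi\|_\infty\le C$ and $\mathbf 1^\top\hat Z=0$. With high probability, some $\mathcal F$-measurable $\Phi'$ equivalent to $\Phi$ satisfies $\|\delta\|_\infty\le C\eta$ and $\Pi\delta=0$, where $\delta=\Phi'-\hat\Phi$.*

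*Proof.* Pass to an equivalent $\Phi$ with $\bar z=0$. Its rows are bounded by a known constant $R'$. The matrix $\Theta=ZZ^\top+\alpha\mathbf 1^\top+\mathbf 1\alpha^\top$ has rank at most $r+2$, and its entries are bounded by a known constant $R''$.

*Step 1: average error.* We use the standard nuclear norm argument, as in Ma et al. (2020). Let $\bar A_{ij}=A_{ij}/(2q)$ on the pairs of layer $-1$, and zero elsewhere. By Tropp's inequality, $\|\bar A-\sigma(\rho_n+\Theta)\|\le\nu:=C\Delta\eta$ with high probability, where $\sigma$ acts entrywise. Let $\check\Theta$ minimize

$$\sum_{i,j}\big\{\log(1+e^{\rho_n+\Theta'_{ij}})-\bar A_{ij}\Theta'_{ij}\big\}+\nu\|\Theta'\|_*$$

over symmetric $\Theta'$ with entries bounded by $R''$.

Write $E=\check\Theta-\Theta=E_1+E_2$, where $E_2$ is the compression of $E$ to $\ker\Theta$. Then $\operatorname{rank}E_1\le2(r+2)$ and $\|\check\Theta\|_*\ge\|\Theta\|_*+\|E_2\|_*-\|E_1\|_*$. Strong convexity gives

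$$cw\|E\|_F^2\le\nu\big(\|E\|_*+\|\Theta\|_*-\|\check\Theta\|_*\big)\le2\nu\|E_1\|_*\le C\nu\|E\|_F.$$

Hence $\|E\|_F\le Cn\eta$.

Set $\check\alpha=\check\Theta\mathbf 1/n-(\mathbf 1^\top\check\Theta\mathbf 1)\mathbf 1/(2n^2)$. Let $\check Z\check Z^\top$ be the best positive semidefinite approximation of rank at most $r$ to the doubly centered $\check\Theta$. Applied to $\Theta$, these operations return $\alpha$ and $ZZ^\top$. By the bound of Tu et al., after an orthogonal transformation of $Z$ we have $\|\check\Phi-\Phi\|_F\le C\sqrt n\,\eta$. Project the rows of $\check\Phi$ onto the ball of radius $R'$, which preserves this bound.

*Step 2: uniform error.* Given layer $-1$, each remaining $j$ belongs to $S_i^0$ independently, with probability at most $2q$. Bernstein's inequality gives, with high probability and for all $i$,

$$m^{-1}\sum_{j\in S_i^0}|\check\phi_j-\phi_j|\le C\eta.\tag{9}$$

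Let $\hat\phi_i$ maximize, over $|\phi|\le R'$, the logistic log-likelihood of $(A_{ij})_{j\in S_i^0}$ with predictors $\rho_n+\check\alpha_j+\check x_j^\top\phi$.

Our changes of representative act on the $x_j$ by bounded linear maps, so they preserve (D2). By (D2) and (9), the objective is $cD$-strongly concave. Its gradient at $\phi_i$ has norm at most $C\sqrt{DL}+CD\eta$, by Bernstein's inequality and (9). Thus $|\hat\phi_i-\phi_i|\le C\eta$.

*Step 3: alignment.* Center the columns of $\hat Z$, which moves each row by $O(\eta)$. Choose an orthogonal $U$ minimizing $\|\hat Z-ZU\|_F$, and let $\Phi'=(ZU,\alpha)$. Since $\|Z(U-I)\|_F\le2\|\hat Z-Z\|_F$, we have $\|U-I\|\le C\eta$. Hence $\|\delta\|_\infty\le C\eta$. Optimality of $U$ makes $\hat Z^\top\delta^z$ symmetric, and centering gives $\mathbf 1^\top\delta^z=0$. These two conditions say that $\Pi\delta=0$. ∎

**Lemma A.3 (inversion).** *On the events of Lemmas A.1 and A.2, every $(H^t)^{-1}$ has norm at most $C$, as an operator for both $\|\cdot\|_F$ and $\|\cdot\|_\infty$.*

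*Proof.* Since $\|\delta\|_\infty=o(1)$, we have $\hat X^\top\hat X\succeq cnI$. For the same reason, the second quantity in (D2) remains $o(1)$ with $\hat x_j$ in place of $x_j$.

Let $H_0a=(a\hat X^\top+\hat Xa^\top)\hat X/n$. This operator is bounded and positive semidefinite, with

$$2n\langle a,H_0a\rangle=\|a\hat X^\top+\hat Xa^\top\|_F^2.$$

Suppose $a=(\zeta,v)$ and $\Pi a=0$. Then $\mathbf 1^\top\zeta=\mathbf 1^\top\hat Z=0$ and $\hat Z^\top\zeta$ is symmetric, so the right side equals

$$2\|\zeta\hat Z^\top\|_F^2+2\|\hat Z^\top\zeta\|_F^2+2n|v|^2+2(\mathbf 1^\top v)^2\ge cn\|a\|_F^2.$$

For general $a$, apply this to $a-\Pi a$ to get $\|a\|_F\le C\|H_0^{1/2}a\|_F+C\|\Pi a\|_F$. Thus $H_0+\Pi\succeq cI$.

The difference $H^t-H_0-\Pi$ has two parts. One is block diagonal, with the Gram matrix differences of (D2) as blocks. In the other, each of the $d^2$ coordinate blocks is $\Gamma^t/m_t-\mathbf 1\mathbf 1^\top/n$ multiplied on both sides by bounded diagonal matrices. Both parts have norm $o(1)$, which proves the Frobenius bound.

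Now let $y=H^ta$. Since $\Pi a$ lies in the column space of $\hat X$, we have $\|\Pi a\|_\infty\le C\|a\|_F/\sqrt n\le C\|y\|_\infty$. Inverting the Gram matrix in row $i$ gives

$$|a_i|\le C\|y\|_\infty+\frac C{m_t}\sum_{j\in S_i^t}|a_j|.$$

Substitute this inequality into itself once and use (D1). The result is $|a_i|\le C\|y\|_\infty+Cn^{-1}\sum_k|a_k|\le C\|y\|_\infty$. ∎

**Lemma A.4 (Gaussianization).** *There is a Markov kernel from $(\mathbb R^d)^L$ to $\mathbb R^d$, depending only on $b$ and $L$ and samplable in expected polynomial time, with the following property. Suppose that $|\mu|\le b$, that $(\mathbb E|Y_l|^{2L})^{1/2L}\le b/2$ for all $l$, and that*

$$\big|\mathbb E\,Y_1\otimes\dots\otimes Y_k-\mu^{\otimes k}\big|\le\theta k^2b^k\qquad(1\le k\le L).$$

*Then the output is within squared Hellinger distance $C(\theta^2+e^{-L/4})$ of $\mathcal N(\mu,s^2I_d)$, where $s=8b\sqrt L$.*

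*Proof.* Project each $Y_l$ onto the ball of radius $b$, obtaining $y_l$. Some projection acts with probability at most $L4^{-L}$. By Hölder's inequality, the $k$th tensor moment changes by at most $2b^k\sqrt L\,2^{-L}$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$ and let $g\sim\varphi$. Define

$$f_y(x)=\varphi(x)\sum_{k=0}^L\frac1{k!}\,\mathbb E_g\prod_{l=1}^k\frac{y_l^\top(x+\mathrm ig)}s.$$

This is $\varphi$ times a real polynomial of degree at most $L$ in $d$ variables. It integrates to one, because the law of $x+\mathrm ig$ under $\varphi\otimes\varphi$ is invariant under multiplication by a phase.

Put $u=b|x+\mathrm ig|/s$. The $k$th summand has absolute value at most $\mathbb E_gu^k/k!$. On the ball $|x|\le\sqrt L$, we have $\mathbb E_ge^u\le3/2$ and $\mathbb E_ge^{2u}\le C$. Hence $\varphi/2\le f_y\le3\varphi/2$ there. The integral of $|f_y|$ outside the ball is at most $Ce^{-L/4}$.

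The kernel samples $x$ from the normalized restriction of $f_y$ to this ball, by rejection from $\varphi$, and returns $sx$.

The target density of $x$ has the expansion

$$\varphi(x-\mu/s)=\varphi(x)\sum_{k\ge0}\frac1{k!}\,\mathbb E_g\Big\{\frac{\mu^\top(x+\mathrm ig)}s\Big\}^k.$$

Compare this with $\mathbb Ef_y(x)$ term by term. Use $\sum_kk^2u^k/k!\le Ce^{2u}$ for the moment errors and $\sum_{k>L}u^k/k!\le2^{-L}e^{2u}$ for the tail. The normalizing constant is $1+O(e^{-L/4})$ uniformly in $y$. On the ball, the output density therefore differs from the target by at most $C(\theta+e^{-L/4})\varphi(x)$.

The target density is at least $\varphi/2$ on the ball and has mass at most $Ce^{-L/4}$ outside it. The Hellinger bound follows. ∎
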